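\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AF}{\textnormal{\texttt{AdapFail}}}
\newcommand{\AT}{\textnormal{\texttt{AdapTrap}}}

\title{The Containment Condition and AdapTrap algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

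\begin{abstract}
This note determines how an adaptive MCMC algorithm behaves when the
Containment condition fails. {\L}atuszy\'nski and Rosenthal proved that, under
Diminishing Adaptation, its convergence times are then unbounded in
probability. Under a weaker hypothesis, we prove that it leaves out part of the
state space altogether: after thinning by a fixed factor, arbitrarily long
stretches of the output make \emph{no} visit to a set which is known in advance
and whose mean target probability stays bounded away from zero. We call such
algorithms \AT. The mass that can be left out is exactly the asymptotic
conditional total variation error. It follows that Containment is equivalent to
a form of irreducibility. No drift, minorisation, continuity or reversibility is
assumed.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov chain Monte Carlo (MCMC) algorithm explores a target distribution
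$\pi$ by running a Markov chain whose kernel $P_\theta$ leaves $\pi$ invariant.
The probability of a set is estimated by the proportion of a stretch of output
\begin{equation}\label{eq:stretch}
X_{n+d},\ X_{n+2d},\ \dots,\ X_{n+Md}
\end{equation}
which falls in it, where $d\ge1$ allows for thinning. Such a stretch can be
unsatisfactory in two ways. It may visit every relevant region, but with the
wrong frequencies. Or it may miss a region of substantial probability
entirely, in which case no reweighting of the output can repair the estimate.

The quality of \eqref{eq:stretch} depends on the tuning parameter $\theta$.
Adaptive MCMC algorithms \cite{HST01,RR09} revise $\theta$ as the simulation
proceeds, at the price of losing the Markov property and sometimes the correct
limit. Roberts and Rosenthal \cite{RR07} showed that the limit is correct if
successive kernels differ less and less (\emph{Diminishing Adaptation}) and if
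the convergence time of the current kernel from the current state is bounded in
probability (\emph{Containment}). The second condition is not necessary for
ergodicity \cite{FMP11}. {\L}atuszy\'nski and Rosenthal \cite{LR14} nevertheless
justified it by the following theorem: under Diminishing Adaptation, Containment
fails if and only if the convergence times of the adaptive algorithm itself are
asymptotically unbounded in probability. They named this property \AF.

Later work has given criteria for verifying Containment
\cite{CGL15,RY18,Cho26} (see also \cite{BRR11}), a Wasserstein version of the
condition \cite{BR24a}, and rates of convergence under drift conditions
\cite{BR24b}. To our knowledge, the theorem of \cite{LR14} is still the most
precise general description of an algorithm which violates Containment. It says
that the conditional law of a future state is not within some $\eps$ of $\pi$.
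This leaves open which of the two defects above occurs. For instance, it allows
that law to have a density between $0.9$ and $1.1$ with respect to $\pi$.

Our aim is to show that the second, more serious defect always occurs. We call
an algorithm \AT{} if, for some fixed $d$, stretches \eqref{eq:stretch} of
unbounded length miss a set of non-vanishing mean probability which is
determined at time $n$. Our main result, Theorem~\ref{thm:main}, states that
failure of Containment, \AF{} and \AT{} are all equivalent. It also gives an
identity: the supremum of the mass that is missed equals the asymptotic
conditional total variation error. One can take $d=2$ for reversible kernels,
and $d=1$ if they are also positive semidefinite. Moreover, adaptation has to
diminish only at the states which the algorithm visits. Read in the opposite
direction, the theorem says that to prove Containment it is enough to show that
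large sets can be \emph{reached}.

For non-adaptive chains there is a well-known link between mixing and the
hitting of large sets, due to Peres and Sousi \cite{PS15} and Oliveira
\cite{Oli12}. It was extended to non-reversible chains, with moving sets, in
\cite{SW14}, and to reversible chains on general spaces in \cite{ADS18}; see also
\cite{Her15} for reversible chains with a prescribed initial law. The
equivalences in \cite{PS15,Oli12,SW14,ADS18} maximise over all starting points,
and so are informative only for uniformly ergodic chains. In our setting the
kernels are controlled only from the states $X_n$, and only in probability. We
use a different argument. It combines the freezing of the parameter from
\cite{RR07,LR14} with Doeblin's contraction, and with the principle behind the
zero--two laws \cite{OS70,Der76}, that laws which keep overlapping must merge.

Section~\ref{sec:trap} introduces the class \AT{} and describes it on countable
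spaces. Section~\ref{sec:cont} contains the main theorem and its proof, and
Section~\ref{sec:cons} draws some consequences. The examples of
Section~\ref{sec:ex} show that the thinning cannot be removed, and that the
missed sets may have to depend on the parameter.

\section{The class of \AT{} algorithms}\label{sec:trap}

Let $(\X,\mathcal F)$ be a standard Borel space. For $\theta\in\Theta$ let
$P_\theta$ be a Markov kernel with stationary distribution $\pi$, jointly
measurable in $(\theta,x)$. Write $\|\mu-\rho\|=\sup_{A}|\mu(A)-\rho(A)|$ and
\[
T(\mu):=\|\mu-\pi\|.
\]
As in \cite{LR14}, each $P_\theta$ is Harris ergodic, so that
$M_\eps(x,\theta):=\inf\{k\ge1:T(P_\theta^k(x,\cdot))\le\eps\}$ is finite for all
$x$, $\theta$ and $\eps>0$. An adaptive algorithm $\A$, with fixed starting
values, is a process $(X_n,\theta_n)_{n\ge0}$ adapted to a filtration $(\G_n)$
and satisfying
\[
\PP(X_{n+1}\in A\mid\G_n)=P_{\theta_n}(X_n,A).
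\]
It is \emph{ergodic} if $T(\mathcal L(X_n))\to0$. We shall compare the two random
measures
\[
\alpha_{n,k}:=\mathcal L(X_{n+k}\mid\G_n),\qquad
\nu_{n,k}:=P^k_{\theta_n}(X_n,\cdot).
\]
The convergence time of the adaptive algorithm from time $n$ is
$M^A_\eps(n):=\inf\{k\ge1:T(\alpha_{n,k})\le\eps\}$. Following \cite{LR14},
$\A\in\AF$ means that for some $\eps>0$
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\PP\big(M^A_\eps(n)>M\big)>0 .
\]
A random set $B\subset\X$ is \emph{$\G_n$-measurable} if
$\{(\omega,x):x\in B(\omega)\}\in\G_n\otimes\mathcal F$.

\begin{defi}
A \emph{hole of period $d\ge1$} is a sequence of deterministic times
$n_j\to\infty$, together with $\G_{n_j}$-measurable random sets $B_j$, such that
for every $M$
\begin{equation}\label{eq:hole}
\lim_{j\to\infty}\PP\big(X_{n_j+id}\in B_j\text{ for some }1\le i\le M\big)=0 .
\end{equation}
We write $\A\in\AT$ if $\A$ has a hole with $\limsup_j\E\,\pi(B_j)>0$.
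\end{defi}

\begin{remark}
By a diagonal argument, \eqref{eq:hole} also holds with $M=M_j$ for some
$M_j\to\infty$. So with probability tending to one, the estimate of $\pi(B_j)$
from a stretch \eqref{eq:stretch} of diverging length is exactly zero. Note that
one set serves for the whole stretch, that it is chosen before the stretch
begins, and that $d$ does not depend on $M$.
\end{remark}

The next two results need no assumption on the adaptation.

\begin{prop}\label{prop:upper}
For every hole of period $d$, every $i\ge1$ and every $\eps\ge0$,
\begin{equation}\label{eq:upper}
\limsup_{j\to\infty}\E\big(\pi(B_j)-\eps\big)_+\ \le\
\limsup_{n\to\infty}\E\big(T(\alpha_{n,id})-\eps\big)_+ .
\end{equation}
In particular, a Markov chain with a fixed kernel $P_\theta$ is never in \AT.
\end{prop}

\begin{proof}
We have $\pi(B_j)\le T(\alpha_{n_j,id})+\alpha_{n_j,id}(B_j)$, and the mean of the
last term tends to zero by \eqref{eq:hole}. For a fixed kernel and $\eps=0$, the
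right side of \eqref{eq:upper} equals $\int T(P_\theta^{id}(x,\cdot))\,\pi(dx)$,
which tends to zero as $i\to\infty$.
\end{proof}

\begin{thm}\label{thm:countable}
Let $\X$ be countable, with $\pi(\{y\})>0$ for all $y$. Then $\A\in\AT$ if and
only if there are a state $y$ and an integer $d\ge1$ such that
\begin{equation}\label{eq:miss}
\delta:=\lim_{M\to\infty}\limsup_{n\to\infty}
\PP\big(X_{n+id}\ne y\text{ for all }1\le i\le M\big)>0 .
\end{equation}
\end{thm}

\begin{proof}
Take a hole with $\limsup_j\E\pi(B_j)>0$, and a finite set $F$ such that
$\pi(F^c)$ is smaller than this upper limit. Then
$\limsup_j\PP(y\in B_j)>0$ for some $y\in F$, and \eqref{eq:hole} gives
\eqref{eq:miss}.

Conversely, let $E_{n,M}$ be the event in \eqref{eq:miss}, and let
$\delta_M=\limsup_n\PP(E_{n,M})$, so that $\delta_M\downarrow\delta$. Choose
$k_j\ge j$ with $\PP(E_{k_j,2j})\ge\delta-1/j$ and
$\PP(E_{k_j,j})\le\delta_j+1/j$. Put $n_j=k_j+jd$, and let $B_j=\{y\}$ on
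$E_{k_j,j}$ and $B_j=\emptyset$ otherwise. For $M\le j$ the probability in
\eqref{eq:hole} is at most $\delta_j-\delta+2/j$, while
$\liminf_j\E\pi(B_j)\ge\delta\,\pi(\{y\})$.
\end{proof}

\section{Relation to the Containment condition}\label{sec:cont}

We recall the two conditions of \cite{RR07}.

\begin{defi}[Containment, Diminishing Adaptation]
$\A$ satisfies \emph{Containment} if $\{M_\eps(X_n,\theta_n)\}_{n\ge0}$ is bounded
in probability for each $\eps>0$. It satisfies \emph{Diminishing Adaptation} if
$D_n:=\sup_x\|P_{\theta_{n+1}}(x,\cdot)-P_{\theta_n}(x,\cdot)\|\to0$ in
probability.
\end{defi}

We need the second condition only along the trajectory.

\begin{defi}[Pathwise Diminishing Adaptation]
$\A$ satisfies \emph{Pathwise Diminishing Adaptation} if for each fixed $k\ge1$
\[
D_{n,k}:=\|P_{\theta_{n+k}}(X_{n+k},\cdot)-P_{\theta_n}(X_{n+k},\cdot)\|\to0
\quad\text{in probability as }n\to\infty .
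\]
\end{defi}

Since $D_{n,k}\le D_n+\dots+D_{n+k-1}$, this follows from Diminishing Adaptation.
When $(X_n)$ is tight, it also follows from the variant in \cite{Cho26}, in which
the supremum is taken over compact sets. To measure by how much Containment
fails, put for $0\le\eps<1$
\[
\Delta(\eps):=\lim_{k\to\infty}\limsup_{n\to\infty}\E\big(T(\nu_{n,k})-\eps\big)_+ .
\]
The limit exists because $T(\nu_{n,k})$ is non-increasing in $k$.

\begin{thm}\label{thm:main}
Let $\A$ satisfy Pathwise Diminishing Adaptation.
\begin{itemize}
\item[(i)] The following are equivalent: Containment fails; $\A\in\AF$;
$\A\in\AT$; $\Delta(0)>0$.
\item[(ii)] For every $0\le\eps<1$,
\begin{equation}\label{eq:identity}
\Delta(\eps)\;=\;\lim_{k\to\infty}\limsup_{n\to\infty}
\E\big(T(\alpha_{n,k})-\eps\big)_+
\;=\;\sup_{\textnormal{holes}}\ \limsup_{j\to\infty}\E\big(\pi(B_j)-\eps\big)_+ .
\end{equation}
\item[(iii)] If every $P_\theta$ is reversible, the supremum in
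\eqref{eq:identity} is attained by a hole of period $2$. If every $P_\theta$ is
also positive semidefinite on $L^2(\pi)$, it is attained by a hole of period $1$.
\end{itemize}
\end{thm}

\begin{remark}
Part (ii) shows that nothing is lost in the level $\eps$. If
$M_\eps(X_n,\theta_n)$ is not bounded in probability, then $\Delta(\eps')>0$ for
each $\eps'<\eps$, so sets of mass greater than $\eps'$ are missed with
non-vanishing probability. Part (iii) gives period $2$ for Metropolis--Hastings
kernels, and period $1$ for random scan Gibbs samplers.
\end{remark}

The proof uses three lemmas. The first is the freezing argument of
\cite{RR07,LR14}, written so that only the visited states enter.

\begin{lemma}\label{lem:freeze}
Assume Pathwise Diminishing Adaptation, and fix $k,\ell\ge1$. Then, as
$n\to\infty$,
\begin{equation}\label{eq:freeze1}
\E\|\alpha_{n,\ell}-\nu_{n,\ell}\|\to0 .
\end{equation}
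If $F$ is a bounded measurable function of a probability measure, Lipschitz for
$\|\cdot\|$, then
\begin{equation}\label{eq:freeze2}
\E\int\nu_{n,k}(dy)\,F\big(P^\ell_{\theta_n}(y,\cdot)\big)-\E F(\nu_{n+k,\ell})\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Here and below we use that, $\mathcal F$ being countably generated,
Radon--Nikodym derivatives between kernels have jointly measurable versions. We
claim that for $k\ge0$, with $D_{n,0}=0$,
\begin{equation}\label{eq:freeze0}
\E\big\|\alpha_{n+k,\ell}-P^\ell_{\theta_n}(X_{n+k},\cdot)\big\|
\le\sum_{i=k}^{k+\ell-1}\E D_{n,i}.
\end{equation}
Choose a $\G_{n+k}$-measurable set $B$ such that the norm on the left equals
$\alpha_{n+k,\ell}(B)-P^\ell_{\theta_n}(X_{n+k},B)$. Put
$Z_i=P_{\theta_n}^{k+\ell-i}(X_{n+i},B)$ for $k\le i\le k+\ell$. The left side of
\eqref{eq:freeze0} is $\E(Z_{k+\ell}-Z_k)$, and
\[
\E(Z_{i+1}\mid\G_{n+i})-Z_i
=\int\big(P_{\theta_{n+i}}-P_{\theta_n}\big)(X_{n+i},dy)\,
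P_{\theta_n}^{k+\ell-i-1}(y,B)\le D_{n,i}.
\]
This proves \eqref{eq:freeze0}, and the case $k=0$ gives \eqref{eq:freeze1}. By
\eqref{eq:freeze1}, replacing $\nu_{n,k}$ by $\alpha_{n,k}$ changes the first term
of \eqref{eq:freeze2} by $o(1)$. That term then becomes
$\E F(P^\ell_{\theta_n}(X_{n+k},\cdot))$. Finally, both
$P^\ell_{\theta_n}(X_{n+k},\cdot)$ and $\nu_{n+k,\ell}$ are at mean distance $o(1)$
from $\alpha_{n+k,\ell}$.
\end{proof}

The other two lemmas are deterministic. We write $\|\cdot\|_p$ for the norm of
$L^p(\pi)$, and $|\xi|$ for the variation measure of a signed measure $\xi$. Given
a probability measure $\mu$, let $q=d\mu/d(\mu+\pi)\in[0,1]$. Define the
\emph{deficit} of $\mu$ by $h_\mu=(1-2q)/(1-q)$ on $\{q<1/2\}$ and $h_\mu=0$
elsewhere. Then $0\le h_\mu\le1$, and
\[
h_\mu\pi=(\pi-\mu)_+,\qquad (1-h_\mu)\pi=\mu\wedge\pi,\qquad
\mu=(1-h_\mu)\pi\ \text{ on }\{h_\mu>0\}.
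\]
In particular $T(\mu)=\|h_\mu\|_1$ and $\|h_\mu-h_\rho\|_1\le2\|\mu-\rho\|$. Put
\begin{align*}
H(\mu)&:=\|h_\mu\|_2^2, & B_\mu&:=\{h_\mu>1/2\},\\
\xi_\mu&:=(1-T(\mu))\,\mu-\mu\wedge\pi, & V(\mu)&:=|\xi_\mu|(\X).
\end{align*}
Both $T$ and $H$ take values in $[0,1]$ and are Lipschitz. The functional $V$
vanishes when $\mu$ is singular to $\pi$, and when $\mu$ is $\pi$ conditioned on a
set. If it is small, then nearly all of $T(\mu)$ comes from a set which $\mu$
hardly charges.

\begin{lemma}\label{lem:V}
For every probability measure $\mu$,
\[
V(\mu)\le2T(\mu)(1-T(\mu))\qquad\text{and}\qquad
\mu(B_\mu)\le\|h_\mu-\one_{B_\mu}\|_1\le V(\mu)^{1/2}.
\]
\end{lemma}

\begin{proof}
Drop $\mu$ from the notation. The first bound holds because
$\xi=(1-T)(\mu-\mu\wedge\pi)-T\,(\mu\wedge\pi)$ is a difference of two measures of
mass $T(1-T)$. Next,
\[
\mu(B)=\int_B(1-h)\,d\pi\le\int\min(h,1-h)\,d\pi=\|h-\one_B\|_1
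\le\min\big(T,\ \mu\{h>0\}\big).
\]
On $\{h>0\}$ we have $\xi=-T\mu$. Hence $T\cdot\mu\{h>0\}\le V$, and the minimum
is at most $V^{1/2}$.
\end{proof}

For a Markov kernel $K$ define
\[
R(\mu,K):=\int\mu(dy)\,\|h_{K(y,\cdot)}-h_{\mu K}\|_1 .
\]
This measures how much the deficit after a $K$-step depends on the starting
point $y\sim\mu$.

\begin{lemma}\label{lem:step}
Let $\pi K=\pi$, let $K^*$ be the adjoint of $K$ in $L^2(\pi)$, and let $\mu,\rho$
be probability measures. Then
\begin{itemize}
\item[(a)] $h_{\mu K}\le K^*h_\mu$ $\pi$-a.e., so that $H(\mu K)\le H(\mu)$ and
$\|K^*h_\mu-h_{\mu K}\|_1=T(\mu)-T(\mu K)$;
\item[(b)] $R(\mu,K)^2\le\int\mu(dy)H(K(y,\cdot))-H(\mu K)$;
\item[(c)] $V(\mu K)\le V(\mu)-\frac12V(\mu)^2+2R(\mu,K)+2\big(T(\mu)-T(\mu K)\big)$;
\item[(d)] $(1-\|\mu-\rho\|)\,\|h_{\mu K}-h_{\rho K}\|_1\le R(\mu,K)+R(\rho,K)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $h,T,\xi,V$ for the quantities attached to $\mu$, use primes for those
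attached to $\mu K$, and put $h_y=h_{K(y,\cdot)}$.

(a) We have $\pi-\mu K=(\pi-\mu)K\le(h\pi)K=(K^*h)\pi$, and so $h'\le K^*h$. The
rest follows because $K^*$ contracts $L^2(\pi)$ and preserves $\pi$-integrals.

(b) Let $\bar h=\int\mu(dy)h_y$. Then
$\pi-\mu K=\int\mu(dy)(\pi-K(y,\cdot))\le\bar h\pi$, so $0\le h'\le\bar h$. By
Cauchy--Schwarz,
\begin{align*}
R(\mu,K)^2\le\int\mu(dy)\|h_y-h'\|_2^2
&=\int\mu(dy)\|h_y\|_2^2-2\int\bar h\,h'\,d\pi+\|h'\|_2^2\\
&\le\int\mu(dy)\|h_y\|_2^2-\|h'\|_2^2 .
\end{align*}

(c) The measure $K(y,\cdot)-(1-h_y)\pi$ is nonnegative, with mass
$\|h_y\|_1\le T'+\|h_y-h'\|_1$. Therefore
\[
\big|K(y,\cdot)-(1-h')\pi\big|(\X)\le T'+2\|h_y-h'\|_1 .
\]
Since $\xi(\X)=0$, we have $\xi K=\int\xi(dy)\big(K(y,\cdot)-(1-h')\pi\big)$. Since
$-\mu\le\xi\le\mu$, it follows that
\[
|\xi K|(\X)\le T'V+2R(\mu,K)\le(1-V/2)V+2R(\mu,K).
\]
The last step uses $V\le2(1-T)\le2(1-T')$, from Lemma~\ref{lem:V}. It remains to
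note that
\[
\xi'-\xi K=(T-T')\,\mu K-(K^*h-h')\pi ,
\]
so that $|\xi'-\xi K|(\X)\le2(T-T')$ by (a).

(d) Integrate $\|h_{\mu K}-h_{\rho K}\|_1\le\|h_y-h_{\mu K}\|_1+\|h_y-h_{\rho K}\|_1$
against $(\mu\wedge\rho)(dy)$, which has mass $1-\|\mu-\rho\|$.
\end{proof}

The plan is now as follows. We start from times at which Containment is
violated, and let the algorithm run for $s$ more steps. Asymptotically this does
not reduce the violation, and it can only increase the long-run mean of $H$. As
$H$ is bounded, the increase must die out, so $R$ becomes small by (b). Then (c)
forces $V$ to be small, which gives a missed set at each single time, and (d)
shows that these sets recur periodically.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with (ii). The first equality in \eqref{eq:identity} follows from
\eqref{eq:freeze1}. Letting $i\to\infty$ in \eqref{eq:upper} shows that the
supremum is at most $\Delta(\eps)$. It remains to construct holes. Fix $\eps$, and
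write $\psi(t)=(t-\eps)_+$, $\Delta=\Delta(\eps)$ and
\[
T_{n,k}=T(\nu_{n,k}),\qquad h_{n,k}=h_{\nu_{n,k}},\qquad
R_n(k,\ell)=R(\nu_{n,k},P^\ell_{\theta_n}).
\]

\emph{Step 1: the violation persists.} Choose $n_1<n_2<\cdots$ with
$\E\psi(T_{n_j,j})\ge\Delta-1/j$. By monotonicity,
$\liminf_j\E\psi(T_{n_j,k})\ge\Delta$ for each $k$. The function $\psi\circ T$ is
convex, so
$\psi(T_{n,s+k})\le\int\nu_{n,s}(dy)\,\psi\big(T(P^k_{\theta_n}(y,\cdot))\big)$.
Hence \eqref{eq:freeze2} gives
\begin{equation}\label{eq:persist}
\liminf_{j\to\infty}\E\psi(T_{n_j+s,k})\ge\Delta\qquad\text{for all }s,k\ge1 .
\end{equation}
Pass to a subsequence of $(n_j)$ along which, for all $s,k\ge1$, the means of
$T(\nu_{n_j+s,k})$, $H(\nu_{n_j+s,k})$ and $V(\nu_{n_j+s,k})$ converge. Call the
limits $\bar T(s,k)$, $\bar H(s,k)$ and $\bar V(s,k)$. By
Lemma~\ref{lem:step}(a), the first two decrease as $k\to\infty$, to limits
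$\bar T(s)$ and $\bar H(s)$.

\emph{Step 2: $R$ becomes small.} By Lemma~\ref{lem:step}(b) and
\eqref{eq:freeze2},
\[
0\le\limsup_{j\to\infty}\big(\E R_{n_j+s}(k,\ell)\big)^2
\le\bar H(s+k,\ell)-\bar H(s,k+\ell).
\]
As $\ell\to\infty$ the right side tends to $\bar H(s+k)-\bar H(s)$. So $\bar H(s)$
is non-decreasing in $s$, with a limit $H_*\le1$. Put
$e(s)=(H_*-\bar H(s))^{1/2}$. Then $e(s)\to0$ as $s\to\infty$, and
\begin{equation}\label{eq:Rsmall}
\limsup_{\ell\to\infty}\limsup_{j\to\infty}\E R_{n_j+s}(k,\ell)\le e(s)
\qquad\text{for all }s,k\ge1 .
\end{equation}
It is essential that this bound does not depend on $k$.

\emph{Step 3: $V$ becomes small.} Let $v=\limsup_k\bar V(s,k)$. Apply
Lemma~\ref{lem:step}(c) with $\mu=\nu_{n,k}$, $K=P^\ell_{\theta_n}$ and $n=n_j+s$.
Take expectations, use $\E V^2\ge(\E V)^2$, and let $j\to\infty$ and then
$\ell\to\infty$. This gives
\[
v\le\bar V(s,k)-\tfrac12\bar V(s,k)^2+2e(s)+2\big(\bar T(s,k)-\bar T(s)\big).
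\]
Letting $k\to\infty$ along a sequence on which $\bar V(s,k)\to v$, we get
$v^2\le4e(s)$. That is,
\begin{equation}\label{eq:Vsmall}
\limsup_{k\to\infty}\bar V(s,k)\le2e(s)^{1/2}.
\end{equation}

\emph{Step 4: the deficit becomes periodic.} Let $r\ge3$, and let $g$ be a
positive multiple of $r!$. We claim that, with $n=n_j+s$,
\begin{equation}\label{eq:period}
\limsup_{m\to\infty}\limsup_{j\to\infty}
\E\Big[\big(1-\tfrac2r-T_{n,m}\big)_+\,\|h_{n,m}-h_{n,m+g}\|_1\Big]\le r^2g\,e(s).
\end{equation}
Fix $k$, and let $G$ be the event $\{T_{n,k}\le1-2/r\}$. For $1\le a,b\le r$ put
$f_a=1-h_{n,k+a}$ and $c_{ab}=1-\|\nu_{n,k+a}-\nu_{n,k+b}\|$. Since
$f_a\pi\le\nu_{n,k+a}$, we have $\int\min(f_a,f_b)\,d\pi\le c_{ab}$. At each point
the largest $f_a$ is at most $1$, and so
\[
\sum_af_a\le1+\sum_{a<b}\min(f_a,f_b).
\]
On $G$ each $f_a$ has integral at least $2/r$. Hence $\sum_{a<b}c_{ab}\ge1$ on $G$.

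For $a<b$ and $w>k+r$, Lemma~\ref{lem:step}(d) with $K=P_{\theta_n}^{w-k-a}$ gives
\[
c_{ab}\,\|h_{n,w}-h_{n,w+b-a}\|_1\le R_n(k+a,w-k-a)+R_n(k+b,w-k-a).
\]
Now $b-a$ divides $g$. Sum this inequality over $w=m+i(b-a)$ with
$0\le i<g/(b-a)$, and then over $a<b$. We find that
$\one_G\|h_{n,m}-h_{n,m+g}\|_1$ is bounded by a sum of at most $r^2g$ terms
$R_n(k',m+i')$, where the integers $k'$ and $i'$ do not depend on $m$ or $n$. Off
$G$, the expression in square brackets in \eqref{eq:period} is at most
$T_{n,k}-T_{n,m}$. So by \eqref{eq:Rsmall}, the left side of \eqref{eq:period} is
at most $r^2g\,e(s)+\bar T(s,k)-\bar T(s)$. Letting $k\to\infty$ proves the claim.

\emph{Step 5: a diagonal sequence.} For each integer $p\ge1$ make three choices
in turn. First take $s$ with $2e(s)^{1/2}<1/p$ and $p^3e(s)<1/p$. Next, by
\eqref{eq:Vsmall} and \eqref{eq:period}, take $m_p$ so large that for all
$m\ge m_p$ the following are below $1/p$: $\bar V(s,m)$, $\bar T(s,m)-\bar T(s)$,
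and the inner upper limit in \eqref{eq:period} for all admissible $r,g\le p$.
Finally take $j\ge p$, and put
\[
\tau_p=n_j+s,\qquad \mu^p_i=\nu_{\tau_p,m_p+i},\qquad h^p_i=h_{\mu^p_i},\qquad
W_p=1-T(\mu^p_0).
\]
By these choices, \eqref{eq:persist} and \eqref{eq:freeze1}, we can take $j$ so
large that, for all $0\le i\le p$ and all admissible $r,g\le p$,
\begin{gather}
\E\psi(T(\mu^p_0))\ge\Delta-\tfrac1p,\label{eq:d1}\\
\E V(\mu^p_i)\le\tfrac1p,\qquad
\E\big[T(\mu^p_0)-T(\mu^p_i)\big]\le\tfrac1p,\qquad
\E\|\alpha_{\tau_p,m_p+i}-\mu^p_i\|\le\tfrac1p,\label{eq:d2}\\
\E\big[(W_p-\tfrac2r)_+\,\|h^p_0-h^p_g\|_1\big]\le\tfrac1p.\label{eq:d3}
\end{gather}
From now on $p\to\infty$ along a subsequence on which $W_p$ converges in
distribution, to $W$ say.

\emph{Step 6: the hole.} Fix $r\ge3$ and put $d=r!$. For $M\ge1$ define
\[
C_{p,M}=\bigcap_{i=1}^MB_{\mu^p_{id}},\qquad
L_{p,M}=\big(T(\mu^p_0)-\pi(C_{p,M})\big)_+ .
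\]
The set $C_{p,M}$ is $\G_{\tau_p}$-measurable. By Lemma~\ref{lem:V} and
\eqref{eq:d2}, for $p\ge Md$,
\begin{equation}\label{eq:nohit}
\PP\big(X_{\tau_p+m_p+id}\in C_{p,M}\text{ for some }1\le i\le M\big)
\le M\big(p^{-1/2}+p^{-1}\big).
\end{equation}
We bound the loss $L_{p,M}$ in two ways. First,
$\pi(B_\mu^c)\le2(1-T(\mu))$ by Markov's inequality, so
\begin{equation}\label{eq:loss1}
L_{p,M}\le\pi(C_{p,M}^c)\le2MW_p+2\sum_{i=1}^M\big(T(\mu^p_0)-T(\mu^p_{id})\big).
\end{equation}
Second, $T(\mu^p_0)\le\pi(C_{p,M})+\int_{C_{p,M}^c}h^p_0\,d\pi$, so by
Lemma~\ref{lem:V}
\begin{equation}\label{eq:loss2}
L_{p,M}\le\sum_{i=1}^M\big\|h^p_0-\one_{B_{\mu^p_{id}}}\big\|_1
\le\sum_{i=1}^M\Big(\|h^p_0-h^p_{id}\|_1+V(\mu^p_{id})^{1/2}\Big).
\end{equation}
Let $0<\gamma<3/r$. Use \eqref{eq:loss1} on $\{W_p<\gamma\}$. Use \eqref{eq:loss2}
on $\{W_p>3/r\}$, where $(W_p-2/r)_+\ge1/r$. On the remaining event use
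$L_{p,M}\le1$. By \eqref{eq:d2}, \eqref{eq:d3} and the portmanteau theorem,
\[
\limsup_{p\to\infty}\E L_{p,M}\le2M\gamma+\PP(\gamma\le W\le3/r).
\]
Letting $\gamma\downarrow0$ gives a bound which is free of $M$:
\[
\limsup_{p\to\infty}\E L_{p,M}\le\beta_r:=\PP(0<W\le3/r).
\]
For each $M$ choose $p=p(M)\ge Md$ such that $\E L_{p,M}\le\beta_r+1/M$ and the
right side of \eqref{eq:nohit} is at most $1/M$. The times $\tau_{p(M)}+m_{p(M)}$
and the sets $C_{p(M),M}$, indexed by $M$, form a hole of period $d$. As $\psi$ is
non-decreasing and $1$-Lipschitz, \eqref{eq:d1} gives
\[
\liminf_{M\to\infty}\E\psi\big(\pi(C_{p(M),M})\big)\ge\Delta-\beta_r .
\]
Since $\beta_r\to0$ as $r\to\infty$, part (ii) is proved.

\emph{Proof of (iii).} Let $d=2$ in the reversible case and $d=1$ in the positive
semidefinite case, and let $g$ be a positive multiple of $d$. The operator
$P=P_{\theta_n}$ is self-adjoint. By the spectral theorem, the norm of
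$P^u-P^{u+g}$ on $L^2(\pi)$ is at most
$\sup_{0\le\lambda\le1}\lambda^u(1-\lambda^g)\le g/u$. Comparing $h_{n,m}$ with
$P^{m-k}h_{n,k}$, and $h_{n,m+g}$ with $P^{m-k+g}h_{n,k}$, by
Lemma~\ref{lem:step}(a), we obtain for $m>k$
\[
\|h_{n,m}-h_{n,m+g}\|_1\le2\big(T_{n,k}-T_{n,m+g}\big)+\frac g{m-k}.
\]
Take $n=n_j+s$ and expectations, and let $j$, $m$ and $k$ tend to infinity in this
order. It follows that $\lim_m\limsup_j\E\|h_{n,m}-h_{n,m+g}\|_1=0$. In Step~5 we
may therefore replace \eqref{eq:d3} by $\E\|h^p_0-h^p_g\|_1\le1/p$ for all
multiples $g\le p$ of $d$. Now carry out Step~6 with this $d$. The bound
\eqref{eq:loss2} alone gives $\E L_{p,M}\to0$, so the resulting hole attains
$\Delta$.

\emph{Proof of (i).} We have $M_\eps(X_n,\theta_n)>M$ if and only if
$T_{n,M}>\eps$, and each $M_\eps(X_n,\theta_n)$ is finite. So Containment holds if
and only if $\lim_M\limsup_n\PP(T_{n,M}>\eps)=0$ for all $\eps>0$, that is, if and
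only if $\Delta(0)=0$. By (ii), this is the same as $\A\notin\AT$. Finally,
$M^A_\eps(n)>M$ if and only if $\min_{k\le M}T(\alpha_{n,k})>\eps$. By
\eqref{eq:freeze1}, the difference between this minimum and $T_{n,M}$ tends to
zero in probability. Hence \AF{} at level $\eps$ implies failure of Containment at
every level $\eps'<\eps$, and vice versa.
\end{proof}

\begin{remark}
We have indexed the parameters as in \cite{RR07}. In \cite{LR14} the parameter
which produces $X_n$ is called $\theta_n$. This shift changes $\nu_{n,k}$ by at
most $kD_{n-1}$. Under Diminishing Adaptation, \eqref{eq:freeze1} and Jensen's
inequality then show that it makes no asymptotic difference whether or not one
conditions on the next parameter. So Theorem~\ref{thm:main} contains the main
theorem of \cite{LR14} in either convention.
\end{remark}

\begin{remark}
With unrestricted adaptation, \AF{} does not imply \AT. On $\X=\{0,1\}$ with $\pi$
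uniform, let $P_\theta$ change the state with probability $\theta$. Take
$\theta_n=1/4$ if $X_n=0$, and $\theta_n=1/2$ if $X_n=1$. Then $(X_n)$ is a Markov
chain with stationary law $(2/3,1/3)$, and $\alpha_{n,k}(\{0\})\ge2/3$ for all $k$
when $X_n=0$. Thus $\A\in\AF$. But all transition probabilities are at least $1/4$,
so $\A\notin\AT$. This algorithm merely visits the states with the wrong
frequencies, which is the behaviour that Theorem~\ref{thm:main} rules out.
\end{remark}

\section{Some consequences}\label{sec:cons}

In this section $\A$ satisfies Pathwise Diminishing Adaptation. We first replace
the convergence time in the Containment condition by a quantity which expresses
only irreducibility. For $0<\eps<1$, let $N_\eps(x,\theta)$ be the least integer
$N$ such that, for some $1\le m\le N$,
\begin{equation}\label{eq:reach}
P_\theta^m(x,B)\ge1/N\qquad\text{whenever }\pi(B)>\eps .
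\end{equation}
This function is measurable, since it suffices to test sets in a countable
generating algebra.

\begin{cor}\label{cor:irr}
Containment holds if and only if $\{N_\eps(X_n,\theta_n)\}_{n\ge0}$ is bounded in
probability for every $0<\eps<1$. In that case $\A$ is ergodic.
\end{cor}

\begin{proof}
One direction follows from $N_\eps\le\max(M_{\eps/2},\lceil2/\eps\rceil)$. For the
other, suppose that the sequences $N_\eps(X_n,\theta_n)$ are bounded in
probability but Containment fails. By Theorem~\ref{thm:main} there are
$\eps,\delta>0$ and a hole, of period $d$ say, with
$\PP(\pi(B_j)>2\eps)\ge2\delta$ for infinitely many $j$. Choose $N$ with
$\PP(N_\eps(X_n,\theta_n)>N)\le\delta$ for all $n$.

Suppose that $\pi(B)>2\eps$, and that \eqref{eq:reach} holds for some $m\le N$. By
stationarity, the set $\{y:P_\theta^{Nd-m}(y,B)\ge\eps\}$ has $\pi$-measure
greater than $\eps$. Hence $P_\theta^{Nd}(x,B)\ge\eps/N$. It follows that
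$\E\,\nu_{n_j,Nd}(B_j)\ge\eps\delta/N$ for infinitely many $j$, which contradicts
\eqref{eq:hole} and \eqref{eq:freeze1}.

Ergodicity follows from $T(\mathcal L(X_{n+k}))\le\E T(\alpha_{n,k})$ and
\eqref{eq:identity}.
\end{proof}

The next result shows that Containment is \emph{necessary} for ergodicity when
the kernels share a fixed component, whatever the remaining component may be.
This covers the mixture form of Adaptive Metropolis in \cite{RR09}, and random
scan Gibbs samplers with selection probabilities bounded below, provided that
the fixed component is Harris ergodic. For an earlier result on the necessity of
Containment under an additional hypothesis, see \cite{Bai09}.

\begin{cor}
Suppose that $P_\theta(x,\cdot)\ge c(\theta)Q(x,\cdot)$ for all $x$ and $\theta$,
where $Q$ is Harris ergodic with stationary distribution $\pi$,
$c:\Theta\to(0,1]$ is measurable, and $1/c(\theta_n)$ is bounded in probability.
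Then $\A$ is ergodic if and only if it satisfies Containment.
\end{cor}

\begin{proof}
Let $m(x)$ be the $\eps/2$ convergence time of $Q$ from $x$. If $\pi(B)>\eps$, then
$P_\theta^{m(x)}(x,B)\ge c(\theta)^{m(x)}\eps/2$. If $\A$ is ergodic, then $m(X_n)$
is bounded in probability, and hence so is $N_\eps(X_n,\theta_n)$. Both
implications now follow from Corollary~\ref{cor:irr}.
\end{proof}

On a countable space, Theorems~\ref{thm:countable} and~\ref{thm:main} express
Containment through the law of the output alone.

\begin{cor}\label{cor:countable}
Let $\X$ be countable, with $\pi(\{y\})>0$ for all $y$. Then Containment fails if
and only if \eqref{eq:miss} holds for some state $y$ and some $d\ge1$.
\end{cor}

Finally, the lemmas of Section~\ref{sec:cont} also describe the algorithm on the
region which it does visit. Whether or not Containment holds, at most times and
most dyadic lags it is confined to a set known in advance. Unless that set has
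very small mass, the algorithm samples approximately from $\pi$ conditioned on
it. A related principle for finite reversible chains, that the law at a typical
time is locally stationary, appears in \cite{LMR24}. The bound below does not
depend on the target or on the kernels; we have not tried to optimise the
exponent.

\begin{thm}
There are $\G_n$-measurable sets $S_{n,k}$ such that the errors
\[
\mathcal E_{n,k}:=\PP(X_{n+k}\notin S_{n,k})
+\E\Big[\pi(S_{n,k})\,\big\|\alpha_{n,k}-\pi(\,\cdot\mid S_{n,k})\big\|\Big]
\]
(the product being zero when $\pi(S_{n,k})=0$) satisfy, for every $J\ge1$,
\[
\limsup_{N\to\infty}\frac1{NJ}\sum_{n=0}^{N-1}\sum_{i=0}^{J-1}\mathcal E_{n,2^i}
\le5J^{-1/8}.
\]
\end{thm}

\begin{proof}
For a probability measure $\mu$ let $S=B_\mu^c$. The signed measure
$\pi(S)\mu-\pi(\cdot\cap S)$ differs from $\xi_\mu$ by one whose variation has mass
at most $2\|h_\mu-\one_{B_\mu}\|_1$. By Lemma~\ref{lem:V}, $V(\mu)\le1/2$ and
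\[
\mu(S^c)+\pi(S)\|\mu-\pi(\cdot\mid S)\|\le2V(\mu)^{1/2}+\tfrac12V(\mu)
\le\tfrac52V(\mu)^{1/2}.
\]
Take $S_{n,k}=B_{\nu_{n,k}}^c$. By \eqref{eq:freeze1},
$\mathcal E_{n,k}\le\frac52\E\big[V(\nu_{n,k})^{1/2}\big]+o(1)$ as $n\to\infty$.

Write $\langle Z_n\rangle=N^{-1}\sum_{n<N}\E Z_n$. For bounded $Z_n$, a fixed shift
of $n$ changes this average by $o(1)$. So Lemma~\ref{lem:step}(b) and
\eqref{eq:freeze2} give
\[
\langle R_n(2^i,2^i)\rangle^2\le
\langle H(\nu_{n,2^i})\rangle-\langle H(\nu_{n,2^{i+1}})\rangle+o(1).
\]
The right side telescopes, so $\sum_{i<J}\langle R_n(2^i,2^i)\rangle\le\sqrt J+o(1)$
by Cauchy--Schwarz. Summing Lemma~\ref{lem:step}(c) over the same lags yields
\[
\tfrac12\sum_{i<J}\langle V(\nu_{n,2^i})^2\rangle\le\tfrac12+2\sqrt J+2+o(1)
\le\tfrac92\sqrt J+o(1).
\]
By Jensen's inequality, the upper limit in the theorem is at most
$\frac52(9J^{-1/2})^{1/4}\le5J^{-1/8}$.
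\end{proof}

\section{Three simple examples}\label{sec:ex}

The first example shows that the period in Theorem~\ref{thm:main} cannot be
bounded in general, and that the value $2$ in part (iii) is optimal.

\begin{example}
Let $q$ be a prime, and let $\pi$ be uniform on $\X=\mathbb Z/q\mathbb Z$. Put
$P_\theta(x,\cdot)=(1-\theta)\delta_{x+1}+\theta\pi$ and $\theta_n=1/(n+2)$.
Diminishing Adaptation holds, and $T(\nu_{n,k})=(1-\theta_n)^k(1-1/q)$, so
$\Delta(0)=1-1/q$. This value is attained by the hole $B_n=\X\setminus\{X_n\}$ of
period $q$. If $q$ does not divide $d$, then $X_{n+d},\dots,X_{n+qd}$ cover $\X$
with probability tending to one. So every hole of period $d$ has
$\E\pi(B_j)\to0$. For $q=2$ the kernels are reversible, and this is a version of
the two-state example in \cite{FMP11,LR14}.
\end{example}

The second example is outside the scope of the theorem in \cite{LR14}.

\begin{example}
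Let $\pi=N(0,1)$, $P_\theta(x,\cdot)=N(\theta x,1-\theta^2)$ and
$\theta_n=1-1/(n+2)$. Then $D_n=1$ for every $n$. However, $(X_n)$ is bounded in
$L^2$. The two normal laws in $D_{n,k}$ have means which differ by
$O(n^{-2})|X_{n+k}|$, and standard deviations of order $n^{-1/2}$ whose ratio
tends to one. So Pathwise Diminishing Adaptation holds. Since
$\E(X_{n+i}-X_n)^2=O(1/n)$ for fixed $i$, the sets
$B_n=\{z:|z-X_n|>n^{-1/4}\}$ form a hole of period $1$, and $\Delta(0)=1$.
\end{example}

It is suggested in \cite{LR14} that no subsample of an \AF{} algorithm can be
approximately iid. Under Diminishing Adaptation, Corollary~\ref{cor:countable}
confirms this on countable spaces. Indeed, fix $M$ with
$(1-\pi(\{y\}))^M<\delta/2$. For every spacing $k$, the event that
$X_{n+idk}\ne y$ for all $i\le M$ shows that the law of
$(X_{n+k},X_{n+2k},\dots,X_{n+Mdk})$ is at distance at least $\delta/2$ from
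$\pi^{\otimes Md}$ for infinitely many $n$. Our last example shows that the
suggestion fails on general spaces. It also shows that the sets in
Theorem~\ref{thm:main} must be allowed to depend on the parameter.

\begin{example}
Let $\pi$ be uniform on $[0,1)$, and let $\sigma_i(x)=\pm1$ encode the $i$th binary
digit of $x$. For $\theta=(i,a)$ with $i\ge1$ and $0\le a<1$, put
\[
P_\theta(x,dy)=\big(1+a\,\sigma_i(x)\sigma_i(y)\big)\,dy .
\]
These kernels are reversible and positive semidefinite, and
$T(P^k_\theta(x,\cdot))=a^k/2$. Choose times $0=t_1<t_2<\cdots$ and numbers
$a_n\in[0,1)$ with $a_{t_j}=0$, $a_{n+1}-a_n\to0$ and $\limsup_na_n=1$. Put
$\theta_{t_j}=(1,0)$, and $\theta_n=(I_j,a_n)$ for $t_j<n<t_{j+1}$, where $I_j$ is
drawn uniformly from $\{1,\dots,K_j\}$, independently of the past. Then
$D_n=|a_{n+1}-a_n|/2\to0$ and $\Delta(0)=1/2$. So the algorithm is in both \AF{}
and \AT.

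The blocks $(X_{t_j+1},\dots,X_{t_{j+1}})$ are independent. Block $j$ has density
$K_j^{-1}\sum_{i\le K_j}\Lambda_i$, where
\[
\Lambda_i=\prod_{t_j<n<t_{j+1}}\big(1+a_n\sigma_i(x_n)\sigma_i(x_{n+1})\big).
\]
Under Lebesgue measure the $\Lambda_i$ are independent, have mean one, and lie in
$[0,2^{t_{j+1}-t_j}]$. Hence the law of the block is within
$\frac12(2^{t_{j+1}-t_j}/K_j)^{1/2}$ of that of an iid sample. Given $\eta>0$, choose
$K_j$ so that this is at most $\eta2^{-j}$. Then the law of the \emph{entire}
output $(X_1,X_2,\dots)$ is within $\eta$, in total variation, of that of an iid
sequence from $\pi$.

The same bound, applied to the blocks from the $j$th onwards, shows that
$\PP(X_{n+d}\in B)-\E\pi(B)\to0$ as $n\to\infty$, uniformly over random sets $B$
determined by $X_0,\dots,X_n$. So no hole of non-vanishing mass can be built from
the output alone. Someone who knows $I_j$ finds one at once: at times when $a_n$ is
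close to $1$, the algorithm misses the half of the space on which $\sigma_{I_j}$
differs from $\sigma_{I_j}(X_n)$.
\end{example}

\end{document}
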